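# Exact Conditions for Contraction by Switching Between Non-Contracting Linear Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when switching among finitely many linear modes, none of which needs to be contracting, can produce a contracting system. The activation time of each mode is confined to an interval of positive length. For arbitrary matrices, the optimal contraction rate is shown to equal an optimal rate for shrinking volumes of subspaces, where the switching signal may depend on the subspaces. In particular, if the modes have no common invariant subspace, then one signal contracts the whole state space if and only if the volume in each subspace can be made arbitrarily small by a signal of its own. The same analysis gives an eigenvalue test for slow switching. For almost every tuple of matrices, contraction is possible with arbitrarily large dwell time if and only if the $\ell$ rightmost eigenvalues of some mode have a negative sum. Here $\ell$ is the first position at which the real parts of all modes have a gap. For almost every tuple with a prescribed chain of invariant subspaces, the test becomes a linear program.

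## 1. Introduction

A system is contracting if the distance between any two of its trajectories decays exponentially. For a switched system, this property depends on the modes and on the switching signal, and it can hold although every mode lacks it. The basic question is which families of modes admit a contracting signal when the activation times are bounded from below (dwell time) and possibly from above (leave time).

The available answers are mainly sufficient conditions. Fast switching succeeds if a convex combination of the system matrices is Hurwitz (Sun and Ge, 2005). Multiple Lyapunov functions lead to dwell and leave time conditions (Xiang and Xiao, 2014; Yin et al., 2023). Baum et al. (2025) avoid high switching frequencies by using a separating family of seminorms. The kernels of these seminorms must be invariant under all modes, a requirement which they identify as restrictive. Indeed, almost every pair of matrices has no common invariant subspace. For a planar focus and a saddle, Jeter et al. (2026) compute stabilizing windows of switching periods outside the fast regime.

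The present paper gives exact conditions for linear modes in any dimension.

1. For all matrices and all activation time intervals of positive length, a contracting signal exists unless the volumes in certain fixed subspaces resist every admissible signal. This obstruction also gives the optimal rate (Theorem 1).
2. For generic matrices, with or without a prescribed chain of invariant subspaces, the optimal rate under dwell time $\tau$ converges as $\tau\to\infty$ to a number computed from the eigenvalues alone (Theorem 2).

Sec. 2 states the problem, discusses the closest earlier work, and collects the preliminaries. The results are proved in Sec. 3. Examples follow in Sec. 4, and Sec. 5 concludes the paper.

## 2. Problem Description

The systems considered are
$$\dot x(t)=A_{\sigma(t)}x(t)+b_{\sigma(t)},\qquad x(t)\in\mathbb R^n, \tag{1}$$
with modes $q\in\{1,\dots,M\}$, $M\ge2$. Mode $q_j$ is active on $[t_j,t_{j+1})$, where $q_{j+1}\ne q_j$ and $t_j\to\infty$.

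Each mode has a *window* $\mathcal T_q\subseteq(0,\infty)$, which is an interval of positive, possibly infinite, length. A signal is *admissible* if $t_{j+1}-t_j\in\mathcal T_{q_j}$ for all $j$ and $q_0=1$. The last condition is a normalization, since an activation of mode 1 can be placed in front of any other signal.

**Definition 1** (Contraction; Yin et al., 2023). The signal $\sigma$ is *contracting with rate* $c>0$ if there is a constant $K$ such that any two solutions satisfy
$$\|x_a(t)-x_b(t)\|\le Ke^{-c(t-t_0)}\|x_a(t_0)-x_b(t_0)\|,\qquad t\ge t_0. \tag{2}$$

A *word* $g$ is the restriction of an admissible signal to some interval $[t_0,t_j)$. Its duration is $T(g)$, and $\Phi(g)$ is its transition matrix for $\dot y=A_\sigma y$. A *cycle* is a word whose last mode is 2. Concatenations of cycles are cycles. Every word becomes a cycle by appending at most one activation of mode 2, of fixed length. With $\rho$ denoting the spectral radius, let
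$$\lambda^*:=\inf_{g\text{ cycle}}\frac{\ln\rho(\Phi(g))}{T(g)}.$$
If $0<c<-\lambda^*$, the periodic repetition of some cycle is contracting with rate $c$. Conversely, if (2) holds, completing long words to cycles gives $\lambda^*\le-c$. Hence a contracting admissible signal exists if and only if $\lambda^*<0$, and then $-\lambda^*$ is the supremum of the attainable rates.

Fix a maximal chain $\{0\}=U_0\subsetneq\dots\subsetneq U_s=\mathbb R^n$ of subspaces invariant under all $A_q$, and put $V_i:=U_i\cap U_{i-1}^\perp$. The matrices $A_q$ and $\Phi(g)$ are block triangular, with diagonal blocks $A_{q,i}$ and $\Phi_i(g)$ on $V_i$. The projections onto the $V_i$ define a separating family of seminorms. Their kernels need not be invariant, and the case $s=1$ of no common invariant subspace is included.

**Definition 2** (Volume gain). For a subspace $E$ with basis $e_1,\dots,e_d$, $d\ge1$, and a linear map $\Phi$, let
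$$J(\Phi|E):=\left(\frac{\|\Phi e_1\wedge\dots\wedge\Phi e_d\|}{\|e_1\wedge\dots\wedge e_d\|}\right)^{1/d}.$$

Since $J(\Phi|E)\le\|\Phi\|$, a contracting signal shrinks all volumes. The problem is the converse, in which every subspace may use a different signal. Lines do not suffice: pointwise stabilizability is weaker than stabilizability by one signal for all states, and the latter also needs a mode with negative trace (Sun and Ge, 2005).

The closest result is due to Bochi and Morris (2015) in discrete time. They show that arbitrarily small *perturbations of the matrices* bring the lower spectral radius arbitrarily close to the best growth rate of $\ell$-dimensional volumes, where $\ell$ is the least index of domination. Without perturbation their formula can fail. Lemma 2 below uses their device of inserting, between two long products, a factor that sends an expanding direction to a less expanding one. Here the matrices are fixed, and this factor is produced by the switching times.

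The set $\Theta$ in Sec. 3 is a version of the flag type of a semigroup (San Martin, 1993; San Martin and Tonelli, 1995). The flag type has been related to invariant cones in exterior powers by Castelani et al. (2021), and to lower bounds for cocycles, akin to Lemma 3, by Da Silva et al. (2025). The convexity step in Theorem 1 follows an idea of Benoist (1997). For positive systems, Guglielmi et al. (2017) certify non-stabilizability by antinorms. To the best of the author's knowledge, Theorems 1 and 2 are not contained in these works.

### 2.1 Mathematical Preliminaries

Let $\mathfrak g$ be the Lie algebra generated by the matrices $\operatorname{diag}(A_{q,1},\dots,A_{q,s})$. It acts irreducibly on each $V_i$. Therefore $\mathfrak g=\mathfrak z\oplus\mathfrak s$, with center $\mathfrak z$ and semisimple $\mathfrak s$ (Jacobson, 1962). Write the generators accordingly as $Z_q+B_q$. The $B_q$ generate $\mathfrak s$. Let $G$ be the connected matrix group with Lie algebra $\mathfrak s$.

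The block diagonal part of $\Phi(g)$ factors as $e^{Z(g)}\gamma(g)$, where $Z(g)\in\mathfrak z$ is additive under concatenation and $\gamma(g)\in G$ is the transition matrix for the modes $B_q$. By Schur's lemma, $\mathfrak z$ acts on $V_i$ through a copy of $\mathbb R$ or $\mathbb C$. Thus $e^{Z(g)}|V_i$ is a positive number $e^{z_i(g)}$ times an element of a fixed compact group. It follows that
$$\begin{aligned}\ln\rho(\Phi_i(g))&=z_i(g)+\ln\rho(\gamma(g)|V_i),\\ \ln J(\Phi_i(g)|E)&=z_i(g)+\ln J(\gamma(g)|E)+O(1),\end{aligned} \tag{3}$$
uniformly in $g$ and $E\subseteq V_i$.

Fix a Cartan subspace $\mathfrak a\subseteq\mathfrak s$, with simple restricted roots $\Delta$ and closed Weyl chamber $\mathfrak a^+$. The following standard facts are used; see Benoist and Quint (2016, Chs. 6 and 8).

**(F1)** The hyperbolic Jordan factor of $\gamma\in G$ is $b\,e^{a(\gamma)}b^{-1}$, with $b\in G$ and a unique $a(\gamma)\in\mathfrak a^+$. In any representation, the eigenvalues of $\gamma$ have the moduli $e^{\nu(a(\gamma))}$, where $\nu$ runs through the restricted weights with multiplicity. Representations are completely reducible. An irreducible one has a dominant highest weight $\eta$, and its other weights arise from $\eta$ by subtracting simple roots. In it, $\ln\rho(\gamma)=\eta(a(\gamma))$.

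**(F2)** An irreducible representation $W$ is *proximal* if its highest weight space is a line $\mathbb Rv_W$. Let $\varphi_W$ be the covector with $\varphi_W(v_W)=1$ that vanishes on the other weight spaces, and put $m_W(\gamma):=\varphi_W(\gamma v_W)$. The $G$-orbits of the lines $[v_W]$ and $[\varphi_W]$ are compact. Consequently, if $p_N\to p$ in one of these orbits, there are $e_N\to I$ in $G$ that map $p_N$ to $p$.

**(F3)** For each $\alpha\in\Delta$ there is a proximal representation $W_\alpha$ whose highest weight $\chi_\alpha$ is a positive multiple of the fundamental weight of $\alpha$. Its other weights are at most $\chi_\alpha-\alpha$ on $\mathfrak a^+$. The $\chi_\alpha$ form a basis of $\mathfrak a^*$, and dominant weights are nonnegative combinations of them. Write $v_\alpha,\varphi_\alpha,m_\alpha$ for the data in (F2). If $\alpha(a(\gamma))>0$, then $\gamma$ has a simple dominant eigenvalue on $W_\alpha$. Its eigenprojection is $(bv_\alpha)(\varphi_\alpha b^{-1})$, with $b$ from (F1).

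**(F4)** If $W$ is proximal with highest weight $\sum_\alpha c_\alpha\chi_\alpha$, then $m_W(\gamma)\ne0$ if and only if $m_\alpha(\gamma)\ne0$ for all $\alpha$ with $c_\alpha>0$. Indeed, by the Bruhat decomposition, both conditions say that the Weyl group element attached to $\gamma$ fixes these $\chi_\alpha$.

**(F5)** A subsemigroup of $G$ with nonempty interior is Zariski dense. It therefore contains an element $\gamma$ with $\alpha(a(\gamma))>0$ for all $\alpha\in\Delta$.

For $G=SL_n(\mathbb R)$, the vector $a(\gamma)$ lists the logarithms of the eigenvalue moduli in decreasing order. The $k$-th simple root is the difference of its entries $k$ and $k+1$. One may take $W_\alpha=\wedge^k\mathbb R^n$, so that $m_\alpha$ is the leading $k\times k$ minor.

The isotypic components of $V_i$ under $G$ are invariant under $\mathfrak g$, so there is only one. Hence $V_i$ has a single highest weight $\psi_i$, and $\ln\rho(\gamma|V_i)=\psi_i(a(\gamma))$.

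## 3. Contraction Analysis Using Volumes of Subspaces

Let $S:=\{\gamma(g):g\text{ cycle}\}$, which is a subsemigroup of $G$. The analysis separates the gaps between growth rates that can be closed by switching from those that cannot.

**Definition 3** (Closable root). A root $\alpha\in\Delta$ is *closable* if, for all $b,b'\in G$, there is $\gamma\in S$ with $m_\alpha(b'\gamma b)=0$. The set of closable roots is denoted by $\Theta$.

For $SL_n(\mathbb R)$, the $k$-th root is closable if every $k$-dimensional subspace can be steered to meet any given $(n-k)$-dimensional subspace nontrivially.

### 3.1 Equalization of Growth Rates

**Lemma 1.** *The semigroup $S$ contains a nonempty open set $U\subseteq G$. If $v$ is a nonzero vector in an irreducible representation $W$, then $Uv$ spans $W$. The same holds for covectors.*

*Proof.* The $B_q$ generate $\mathfrak s$. Hence, for some sequence of modes, the map
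$$(\tau_0,\dots,\tau_N)\mapsto e^{\tau_NB_{q_N}}\cdots e^{\tau_0B_{q_0}}$$
has full rank at some point of $\mathbb R^{N+1}$ (Jurdjevic and Sussmann, 1972). By merging equal neighbors and adding factors of duration zero, the sequence can be taken to be that of a cycle. The map is analytic, so it has full rank on a dense open set. This set meets the interior of $\prod_j\mathcal T_{q_j}$, which gives $U$.

A covector that vanishes on $Uv$ vanishes on $Gv$ by analyticity, and is therefore zero. The dual statement follows in the same way. $\square$

Let $\Sigma\subset\mathbb R^s\times\mathfrak a^+$ be the closure of the set of points $(z(g),a(\gamma(g)))/T(g)$, where $g$ runs through the cycles. Transition matrices grow at most exponentially in every representation, so $\Sigma$ is compact. By (3),
$$\lambda^*=\min_{(z,a)\in\Sigma}\ \max_i\,\big(z_i+\psi_i(a)\big). \tag{4}$$

**Lemma 2.** *For every $(z,a)\in\Sigma$ there is $(z,a')\in\Sigma$ such that $\alpha(a')=0$ for all $\alpha\in\Theta$, and $\eta(a')\le\eta(a)$ for all dominant weights $\eta$.*

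*Proof.* Fix $\alpha\in\Theta$. It is first shown that every $(z,a)\in\Sigma$ admits $(z,a')\in\Sigma$ with
$$\chi_\beta(a')\le\chi_\beta(a)\quad(\beta\in\Delta),\qquad \chi_\alpha(a')\le\chi_\alpha(a)-\tfrac12\alpha(a). \tag{5}$$
By compactness, it suffices to treat the point defined by a cycle $h$. If $\alpha(a)=0$, take $a'=a$. Otherwise put $\hat a:=a(\gamma(h))=T(h)a$. By (F3), on $W_\alpha$,
$$\gamma(h)^N=\mu^N\Pi+R_N,\qquad |\mu|=e^{\chi_\alpha(\hat a)},\qquad\|R_N\|\le e^{N(\chi_\alpha-\alpha)(\hat a)+o(N)},$$
where $\Pi=(bv_\alpha)(\varphi_\alpha b^{-1})$. Since $\alpha$ is closable, there is a cycle $g$ with $m_\alpha(b^{-1}\gamma(g)b)=0$, that is, $\Pi\gamma(g)\Pi=0$.

Consider the cycle $g_N$ consisting of $N$ copies of $h$, then $g$, then $N$ copies of $h$. In the expansion of $\gamma(g_N)=\gamma(h)^N\gamma(g)\gamma(h)^N$, the term containing $\mu^{2N}$ vanishes. Therefore
$$\ln\|\gamma(g_N)|W_\alpha\|\le N(2\chi_\alpha-\alpha)(\hat a)+o(N).$$
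On each $W_\beta$, Gelfand's formula gives $\ln\|\gamma(g_N)|W_\beta\|\le2N\chi_\beta(\hat a)+o(N)$. Moreover, $T(g_N)=2NT(h)+O(1)$ and $z(g_N)=2Nz(h)+O(1)$. Norms bound spectral radii, so any limit of the points of $\Sigma$ defined by the $g_N$ satisfies (5).

Now minimize $\sum_\beta\chi_\beta(a')$ over the compact set of all $(z,a')\in\Sigma$ with $\chi_\beta(a')\le\chi_\beta(a)$ for every $\beta$. If a minimizer had $\alpha(a')>0$ for some $\alpha\in\Theta$, then (5) applied to it would lower the sum. The inequality for dominant weights follows from (F3). $\square$

### 3.2 Contraction Analysis for Arbitrary Linear Modes

Choose $a_0\in\mathfrak a^+$ with $\alpha(a_0)=0$ for $\alpha\in\Theta$ and $\alpha(a_0)=1$ for the other simple roots. Let $E_i^0\subseteq V_i$ be the eigenspace for the largest eigenvalue of $a_0$ on $V_i$, and let $d_i:=\dim E_i^0$. It is the sum of the weight spaces whose weights lie in $\psi_i-\operatorname{span}\Theta$. Let $\eta_i$ be the sum of these weights, counted with multiplicity. Then
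$$\eta_i(a)=d_i\psi_i(a)\quad\text{whenever }\alpha(a)=0\text{ for all }\alpha\in\Theta. \tag{6}$$

The line $\wedge^{d_i}E_i^0$ is the eigenspace for the largest eigenvalue of $a_0$ on $\wedge^{d_i}V_i$. It therefore lies in one irreducible summand $W_i$. As $a_0\in\mathfrak a^+$, it contains the highest weight space of $W_i$. Thus $W_i$ is proximal, with highest weight $\eta_i$ and highest weight line $\wedge^{d_i}E_i^0$. The reflections in the roots of $\Theta$ fix $a_0$, so they permute the weights of $E_i^0$ and fix $\eta_i$. Hence
$$\eta_i=\sum_{\alpha\notin\Theta}c_{i\alpha}\chi_\alpha,\qquad c_{i\alpha}\ge0. \tag{7}$$

The next lemma provides one subspace in each block that attains the full gain on $W_i$ for all cycles simultaneously.

**Lemma 3.** *There are subspaces $E_i\subseteq V_i$ of dimension $d_i$ and a constant $\kappa>0$ such that*
$$J(\gamma|E_i)^{d_i}\ge\kappa\,\|\gamma|W_i\|\qquad\text{for all }\gamma\in S\text{ and all }i.$$

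*Proof.* Take $\gamma_0\in S$ as in (F5), and let $b$ be associated with $\gamma_0$ by (F1). It is first shown that
$$m_\alpha(b^{-1}u'\gamma ub)\ne0\qquad(\alpha\notin\Theta,\ \ u,u'\in U,\ \ \gamma\in S). \tag{8}$$
Since $\alpha$ is not closable, there are $b_1,b_2\in G$ such that $m_\alpha(b_2\gamma b_1)\neq0$ for all $\gamma\in S$. By Lemma 1, some $u_1\in U$ satisfies $\varphi_\alpha b^{-1}u_1b_1v_\alpha\ne0$. Then (F3) gives $\gamma_0^Nu_1b_1[v_\alpha]\to b[v_\alpha]$. By (F2), there are $e_N\to I$ with
$$ub[v_\alpha]=(ue_N)\,\gamma_0^Nu_1\,b_1[v_\alpha].$$
For large $N$, the element $ue_N$ lies in $U$. Thus $ub[v_\alpha]\in Sb_1[v_\alpha]$. The same argument for covectors gives $[\varphi_\alpha]b^{-1}u'\in[\varphi_\alpha]b_2S$. Since $S$ is a semigroup, (8) follows.

Fix $i$, and put $v:=bv_{W_i}$ and $\varphi:=\varphi_{W_i}b^{-1}$. From (7), (8) and (F4),
$$\varphi(u'\gamma uv)\ne0\qquad(u,u'\in U,\ \ \gamma\in S). \tag{9}$$
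Fix $u_0\in U$ and set $E_i:=u_0bE_i^0$, so that $u_0v$ spans $\wedge^{d_i}E_i$.

Suppose that the asserted bound fails. Then there are $\gamma_N\in S$ such that, on $W_i$,
$$\gamma_N/\|\gamma_N|W_i\|\to L\ne0,\qquad Lu_0v=0.$$
By Lemma 1, some $u'\in U$ satisfies $\varphi u'L\ne0$. The lines $[\varphi u'\gamma_N]$ lie in the compact orbit of $[\varphi_{W_i}]$ and converge to $[\varphi u'L]$. By (F2), there are $e_N\to I$ with $[\varphi u'\gamma_Ne_N]=[\varphi u'L]$. Evaluation at $u_0v$ yields
$$\varphi\big(u'\gamma_N(e_Nu_0)v\big)=0.$$
For large $N$ one has $e_Nu_0\in U$, which contradicts (9). $\square$

**Theorem 1.** *For arbitrary matrices $A_1,\dots,A_M$ and arbitrary windows of positive length, there are nonzero subspaces $E_i\subseteq V_i$, weights $w_i\ge0$ with $\sum_iw_i=1$, and a constant $C$ such that every word $g$ satisfies*
$$\sum_{i=1}^sw_i\ln J(\Phi_i(g)|E_i)\ \ge\ \lambda^*T(g)-C. \tag{10}$$
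*Consequently, with the maximum taken over all nonzero subspaces $E_i\subseteq V_i$ and all such weights,*
$$\lambda^*=\max_{(E_i),(w_i)}\ \liminf_{T(g)\to\infty}\ \frac1{T(g)}\sum_{i=1}^sw_i\ln J(\Phi_i(g)|E_i). \tag{11}$$
*A contracting admissible signal exists if and only if, for every choice of subspaces and weights, the infimum of $\prod_iJ(\Phi_i(g)|E_i)^{w_i}$ over all words is zero.*

*Proof.* For a cycle $g$, define
$$p_i(g):=z_i(g)+\frac1{d_i}\ln\rho(\gamma(g)|W_i)=z_i(g)+\frac1{d_i}\eta_i(a(\gamma(g))).$$
Let $(z,a)\in\Sigma$ be the point defined by $g$, and take $a'$ from Lemma 2. By (4), (6) and the dominance of $\eta_i$,
$$\lambda^*\le\max_i\big(z_i+\psi_i(a')\big)=\max_i\Big(z_i+\frac{\eta_i(a')}{d_i}\Big)\le\max_i\frac{p_i(g)}{T(g)}. \tag{12}$$

Next, let $g_1,\dots,g_m$ be cycles, and let $\theta_1,\dots,\theta_m>0$ have sum one. Concatenate $\lceil N\theta_k/T(g_k)\rceil$ copies of $g_k$ for $k=1,\dots,m$, and call the resulting cycle $h_N$. Submultiplicativity of the norm and Gelfand's formula give
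$$\limsup_{N\to\infty}\frac{p_i(h_N)}{T(h_N)}\le\sum_k\theta_k\frac{p_i(g_k)}{T(g_k)}\qquad\text{for all }i.$$
Applying (12) to $h_N$ shows that the convex hull of the vectors $p(g)/T(g)$ is disjoint from the open orthant $\{p:p_i<\lambda^*\text{ for all }i\}$. A separating hyperplane provides weights $w_i\ge0$ with sum one such that
$$\sum_iw_ip_i(g)\ge\lambda^*T(g)\qquad\text{for every cycle }g.$$

For the subspaces of Lemma 3, (3) gives $\ln J(\Phi_i(g)|E_i)\ge p_i(g)-O(1)$. This proves (10) for cycles. Completing a word to a cycle changes both sides by a bounded amount, so (10) holds for all words.

For any subspaces and weights, $\prod_iJ(\Phi_i(g)|E_i)^{w_i}\le\|\Phi(g)\|$. Powers of nearly optimal cycles therefore show that the limit inferior in (11) is at most $\lambda^*$. Together with (10), this proves (11). If $\lambda^*<0$, the same powers drive every such product to zero. If $\lambda^*\ge0$, the product corresponding to (10) is at least $e^{-C}$ for all words. $\square$

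**Corollary 1.** *Suppose that the modes have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$. Then a periodic contracting admissible signal exists if and only if $\inf_gJ(\Phi(g)|E)=0$ for every nonzero subspace $E\subseteq\mathbb R^n$.*

No decay rate is required of the individual volumes, and the words may depend on $E$. For example, let $n=2$ and let the switching be unrestricted. Then two or more modes without a common invariant line admit a contracting signal if and only if $\dot y=A_\sigma y$ is pointwise stabilizable and some mode has negative trace.

### 3.3 Contraction Analysis for Slow Switching

Let all windows be $[\tau,\infty)$, or $(0,\infty)$ if $\tau=0$, and write $\lambda^*(\tau)$ for the optimal exponent. Put $n_i:=\dim V_i$. Order the eigenvalues $\mu_1,\dots,\mu_{n_i}$ of $A_{q,i}$ by decreasing real part. The *first common gap* of block $i$ is
$$\ell_i:=\min\{k:\ k=n_i,\ \text{ or }\ \operatorname{Re}\mu_k(A_{q,i})>\operatorname{Re}\mu_{k+1}(A_{q,i})\text{ for all }q\}.$$
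Define
$$r_{q,i}:=\frac1{\ell_i}\sum_{k=1}^{\ell_i}\operatorname{Re}\mu_k(A_{q,i}),\qquad r:=\min_{\theta_q\ge0,\ \sum_q\theta_q=1}\ \max_i\ \sum_q\theta_qr_{q,i}. \tag{13}$$
Thus $r$ is the value of a linear program, and $r=\min_qr_{q,1}$ if $s=1$. The following conditions are imposed on each block.

- **(G1)** The Lie algebra generated by $A_{1,i},\dots,A_{M,i}$ contains $\mathfrak{sl}(V_i)$.
- **(G2)** Each $A_{q,i}$ has simple eigenvalues, and two of them have the same real part only if they are conjugate.
- **(G3)** For $p\ne q$, the invariant subspace of $A_{q,i}$ for its first $\ell_i$ eigenvalues is complementary to the invariant subspace of $A_{p,i}$ for its last $n_i-\ell_i$ eigenvalues.

**Theorem 2.** *Under (G1) and (G2), $\lambda^*(\tau)\le r$ for every $\tau\ge0$. If (G3) holds as well, there are $C,\tau_0>0$ such that*
$$r-\frac C\tau\le\lambda^*(\tau)\le r\qquad\text{for all }\tau\ge\tau_0. \tag{14}$$
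*Hence, under (G1)–(G3), periodic contracting signals exist for every dwell time if $r<0$. If $r>0$, no signal with sufficiently large dwell time is contracting.*

*Proof.* By (G1), $G$ acts on $V_i$ as $SL(V_i)$, and $\Phi_i(g)$ is a positive multiple of $\gamma(g)|V_i$. For $k<n_i$, let $\alpha_{i,k}$ be the $k$-th simple root of the corresponding factor of $\mathfrak s$. The representation $W:=\wedge^kV_i$ is proximal, and its highest weight is the fundamental weight of $\alpha_{i,k}$. By (F4), closability of $\alpha_{i,k}$ can be tested in $W$.

*Step 1: $\alpha_{i,k}$ is closable for $k<\ell_i$.* By (G2), some mode $p$ has a nonreal conjugate pair in the positions $k$ and $k+1$. The eigenvalues of the generator of $\wedge^ke^{tA_{p,i}}$ are the sums of $k$ eigenvalues of $A_{p,i}$ with distinct indices. Exactly two of these sums have maximal real part. They form a simple pair $\nu\pm\mathrm i\omega$ with $\omega\ne0$. Let $\xi\zeta$ be the eigenprojection for $\nu+\mathrm i\omega$, with a complex vector $\xi$ and a complex covector $\zeta$.

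Let $v\in W$ and $\varphi\in W^*$ be nonzero. By Lemma 1, there are cycles $g,g'$ with
$$c_0:=\varphi\big(\wedge^k\Phi_i(g')\,\xi\big)\cdot\zeta\big(\wedge^k\Phi_i(g)\,v\big)\ne0.$$
Let $h_t$ consist of $g$, then mode $p$ for a time $t>\tau$, then $g'$. After equal neighboring modes are merged, $h_t$ is a cycle, because the windows are unbounded. As $t\to\infty$,
$$e^{-\nu t}\varphi\big(\wedge^k\Phi_i(h_t)\,v\big)=2\operatorname{Re}\big(c_0e^{\mathrm i\omega t}\big)+o(1).$$
The left side is real and continuous in $t$, and it changes sign infinitely often. It therefore vanishes for some $t>\tau$, which proves closability.

*Step 2: the upper bound.* Let $\theta$ be optimal in (13). Between two fixed cycles, insert the modes $q=1,\dots,M$ for the times $\tau+1+N\theta_q$. For the resulting cycle $g_N$,
$$\frac1{\ell_i}\ln\|\wedge^{\ell_i}\Phi_i(g_N)\|\le N\sum_q\theta_qr_{q,i}+o(N)\le Nr+o(N).$$
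Let $\omega_i$ be the highest weight of $\wedge^{\ell_i}V_i$, which is zero if $\ell_i=n_i$. Passing to a limit gives $(z,a)\in\Sigma$ with $z_i+\omega_i(a)/\ell_i\le r$ for all $i$.

Take $a'$ from Lemma 2. By Step 1, the first $\ell_i$ weights of $V_i$ coincide at $a'$. Hence
$$z_i+\psi_i(a')=z_i+\frac{\omega_i(a')}{\ell_i}\le z_i+\frac{\omega_i(a)}{\ell_i}\le r,$$
and (4) gives $\lambda^*(\tau)\le r$.

*Step 3: the lower bound.* Fix $i$. The generator of $\wedge^{\ell_i}e^{tA_{q,i}}$ has the simple rightmost eigenvalue $\ell_ir_{q,i}$. Write its eigenprojection as $\xi_q\zeta_q$, with $\|\xi_q\|=1$. By (G3),
$$\delta:=\tfrac12\min_{p,q}|\zeta_p(\xi_q)|\in(0,\tfrac12].$$
The cone $\mathcal C:=\{v:|\zeta_p(v)|\ge\delta\|v\|\text{ for all }p\}$ contains every $\xi_q$. Uniformly for nonzero $v\in\mathcal C$,
$$e^{-\ell_ir_{q,i}t}\,\big(\wedge^{\ell_i}e^{tA_{q,i}}\big)v=\zeta_q(v)\,\big(\xi_q+o(1)\big)\qquad(t\to\infty).$$
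So there is $\tau_0$ such that an activation of mode $q$ of length $t\ge\tau_0$ maps $\mathcal C$ into itself and multiplies norms in $\mathcal C$ by at least $(\delta/2)e^{\ell_ir_{q,i}t}$.

A word $g$ has at most $T(g)/\tau$ activations. If $T_q$ is the total time it spends in mode $q$, and $\tau\ge\tau_0$, then
$$\ln\|\Phi_i(g)\|\ge\frac1{\ell_i}\ln\|\wedge^{\ell_i}\Phi_i(g)\|\ge\sum_qT_qr_{q,i}-\frac{C\,T(g)}\tau.$$
The constants $C$ and $\tau_0$ can be chosen common to all blocks. Maximizing over $i$ gives $\ln\|\Phi(g)\|\ge(r-C/\tau)T(g)$. Applied to the powers of a cycle, this proves (14). $\square$

**Corollary 2.** *For Lebesgue-almost every tuple $(A_1,\dots,A_M)$, there is a single block, with first common gap $\ell$, and contracting signals exist for every dwell time if and only if*
$$\min_q\ \sum_{k=1}^{\ell}\operatorname{Re}\mu_k(A_q)<0.$$
*For almost every tuple preserving a prescribed chain of subspaces, the corresponding criterion is $r<0$.*

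*Proof.* It suffices to show that (G1)–(G3) and $r\ne0$ hold almost everywhere. Note that (G1) makes the prescribed chain maximal.

Condition (G1) is a rank condition on iterated brackets. It is satisfied if one matrix is diagonal with pairwise distinct differences of its diagonal entries, and another has only nonzero off-diagonal entries. It therefore fails only on a proper algebraic subset. A failure of (G2) forces a nontrivial linear relation among the eigenvalues from a finite list, so it is also confined to such a subset.

Where (G2) holds, (G3) can be achieved by arbitrarily small similarity transformations of the individual blocks. It thus fails on a semialgebraic set with empty interior, which is a null set. Finally, adding $tI$ to all modes adds $t$ to $r$, so $\{r=0\}$ is a null set. $\square$

**Remark 1.** If $\ell_i=n_i$ for all $i$, the determinants give $\lambda^*(\tau)\ge r$. Under (G1) and (G2), $\lambda^*(\tau)=r$ then holds for *every* $\tau\ge0$. In particular, for a single block with $\ell=n$, the necessary condition of a mode with negative trace is also sufficient, and a dwell time costs nothing in rate.

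**Remark 2.** The results carry over to $C^1$ modes $\dot x=f_q(x)$ in two ways. First, let $\lambda^*<0$. Then some periodic admissible signal has transition matrices bounded by $Ke^{-c(t-t')}$ for $t\ge t'$. If $\sup_x\|Df_q(x)-A_q\|\le\varepsilon<c/K$ for all $q$, Gronwall's inequality for the variational system shows that this signal makes the nonlinear system globally contracting. Second, let the modes share an equilibrium with Jacobians $A_q$. Differentiating (2) at this equilibrium shows that $\lambda^*<0$ is necessary for contraction.

## 4. Examples

**Example 1.** The linear parts of the example of Baum et al. (2025) are, in a common eigenbasis,
$$A_1=\operatorname{diag}(-2,\tfrac12),\qquad A_2=\operatorname{diag}(\tfrac12,-2).$$
There are two scalar blocks, and Remark 1 gives $\lambda^*(\tau)=-3/4$ for all $\tau$. Almost every small perturbation of the pair has a single block, $\ell=1$, and $r$ close to $1/2$. For such a perturbation, no sufficiently slow signal is contracting. In this example, slow switching thus succeeds only because of a nongeneric alignment of the eigenvectors.

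**Example 2.** Consider
$$A_1=\begin{bmatrix}1&-1&0\\1&1&0\\0&0&-5\end{bmatrix},\qquad A_2=\begin{bmatrix}3&0&0\\0&2&-1\\0&1&2\end{bmatrix},$$
with eigenvalues $1\pm\mathrm i,-5$ and $3,\,2\pm\mathrm i$. Mode 2 expands every vector.

No combination $\theta A_1+(1-\theta)A_2$ with $\theta\in[0,1]$ is Hurwitz. Its trace $7-10\theta$ is negative only for $\theta>0.7$. In that range, the derivative of $x_1^2+x_2^2-x_3^2$ along its trajectories is twice
$$(3-2\theta)x_1^2+(2-\theta)x_2^2-2(1-\theta)x_2x_3+(7\theta-2)x_3^2,$$
which is positive definite.

To check (G1), let $e_{jk}$ denote the matrix units. The planes $\operatorname{span}\{e_{13},e_{23}\}$ and $\operatorname{span}\{e_{31},e_{32}\}$ are the real spectral subspaces of $\operatorname{ad}A_1$ for the simple eigenvalues $6\pm\mathrm i$ and $-6\pm\mathrm i$. The matrix $A_2$ has a nonzero component in each. Both planes thus lie in the generated Lie algebra, and they generate $\mathfrak{sl}_3$. In particular, there is no common invariant subspace.

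Since $\ell=3$, Remark 1 gives $\lambda^*(\tau)=-1$ for every $\tau$. This can be confirmed directly. For $T_1,T_2\in\pi/2+2\pi\mathbb N$, the matrix $e^{T_2A_2}e^{T_1A_1}$ is a weighted cyclic permutation. All its eigenvalues have modulus $e^{(7T_2-3T_1)/3}$. The periodic signal is therefore contracting whenever $3T_1>7T_2$, and its rate tends to 1 as $T_1/T_2\to\infty$. Theorem 2 shows that the optimal rate is unchanged if $A_2$ is replaced by $RA_2R^{-1}$, for almost every $R$.

**Example 3.** Let $A_1$ have the eigenvalues $1\pm\mathrm i,-9$, and suppose that the pair $A_1,A_2$ has a single block satisfying (G1) and (G3). Theorem 2 gives:

| Eigenvalues of $A_2$ | $\ell$ | $r$ | Contraction for every dwell time |
|---|---|---|---|
| $1,\ -2,\ -3$ | 2 | $-1/2$ | yes |
| $1,\ -1/2,\ -9$ | 2 | $1/4$ | no |
| $1,\ -1/2\pm\mathrm i$ | 3 | $-7/3$ | yes |

The last two rows show that replacing a strongly damped direction by a weakly damped oscillation can make slow contraction possible.

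## 5. Conclusion

For linear modes and activation windows of positive length, the only obstruction to contraction by switching is a weighted product of volumes that no admissible signal can make arbitrarily small. For generic modes and slow switching, this obstruction is read off from the eigenvalues. Common invariant subspaces and high switching frequencies are then both unnecessary whenever $r<0$.

The results concern the existence and the optimal rate of a contracting signal. They do not assert contraction for all signals within the windows, and Theorem 1 is an exact duality rather than a finite test. Bounds on the period and on the timing tolerance of the contracting signals remain open, as does a global criterion for nonlinear modes beyond Remark 2.
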